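# UPPER SEMICONTINUITY ON THE BOUNDARY AND TEST SETS FOR THE FM QUALIFICATION IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compactly indexed system of convex inequalities $f_i(x)\le 0$ on a closed convex set $C\subseteq\mathbb R^n$, Slater type conditions are known to imply the Farkas–Minkowski (FM) qualification if $i\mapsto f_i(x)$ is upper semicontinuous for every $x\in\operatorname{aff}C$. Assuming that $\sup_i f_i$ is finite, we determine at which points $x$ this hypothesis is needed. Under the Slater condition, the boundary points of the solution set $A$ suffice. More precisely, a set $D\subseteq\operatorname{aff}A$ suffices for all systems with solution set $A$ if and only if each extreme inequality of $A$ that is not valid on $C\cap\operatorname{aff}A$ can be recovered from reflected copies of $A$ centered at points of $D$. Under the weak or the $C$-quasi Slater condition on $\operatorname{ri}C$, the exact criterion also requires each such inequality to be violated somewhere on $D$. In the Slater case we find the least cardinality of a finite set that suffices and, for semialgebraic $A$ and $C$, the least dimension of a semialgebraic one. Applications to normal cone formulas and strong Lagrangian duality are given.

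**Key words.** Slater condition, quasi Slater condition, FM qualification, upper semicontinuity, semi-infinite programming, extreme inequality.

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A20, 90C46

## 1. Introduction

The constraints of a convex semi-infinite program form a system

$$x\in C;\qquad f_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$

where $C\subseteq\mathbb R^n$ is closed and convex and each $f_i:\mathbb R^n\to\mathbb R$ is convex. As in [14], we assume that the sup-function $F:=\sup_{i\in I}f_i$ is finite on $\mathbb R^n$ and that the solution set $A$ of (1.1) is nonempty.

The Farkas–Minkowski (FM) qualification goes back to [4] for linear systems, and was developed for convex systems in [7, 13]; see also [9]. It says that every affine inequality valid on $A$ can be derived from finitely many constraints by means of multipliers. It implies the basic constraint qualification (BCQ).

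When $I$ is infinite, a Slater point alone does not give these properties. One usually assumes also that $I$ is compact and that $i\mapsto f_i(x)$ is upper semicontinuous for each $x$ in some set $D$. Following [14], we call this hypothesis **USC** on $D$. Li and Ng [12] obtained the BCQ with $D$ the whole space. Li, Zhao and Hu [14] reduced $D$ to $\operatorname{aff}C$, introduced the $C$-quasi Slater condition, and proved the stronger FM conclusion.

The same hypothesis underlies the classical formula for $\partial F$ in terms of active subgradients [11, 16]. Correa, Hantoute and López [5, 6] extended that formula to extended-valued functions, assuming semicontinuity at all points of $\operatorname{dom}F$. Applied locally to (1.1), their results require it on a neighborhood in $C$ of the reference point. There are also formulas for arbitrary families [2, 3, 6], but these involve approximate subdifferentials, limiting operations or additional limit functions.

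The objective of this paper is to find out how far the reduction of $D$ in [14] can go. Call $D$ a *test set* if **USC** on $D$, together with the Slater type condition under consideration, implies the FM qualification for every system on $C$ with solution set $A$. *Which sets are test sets?* To our knowledge, this question has not been studied. We answer it for all subsets of $\operatorname{aff}A$, which equals $\operatorname{aff}C$ under the Slater condition.

Our first result is that, under the Slater condition, **USC** is needed only on $\{x\in C:F(x)=0\}$ (Corollary 3.7). No continuity in the index is required at infeasible points or at strictly feasible points. Under this hypothesis the classical formula for $\partial F$ can fail (Example 3.1), so the usual route to multipliers is not available. We work instead with the extreme rays of the cone of valid inequalities.

Theorem 3.6 then characterizes the test sets for the Slater condition geometrically. Theorem 3.8 does the same for the weak and the $C$-quasi Slater conditions on $\operatorname{ri}C$. These two conditions have the same test sets, and for them even **USC** on all of $A$ is in general insufficient. However, if $A$ is bounded, it is enough to add $\dim A+1$ points to its relative boundary. These results contain [14, Theorems 3.6 and 3.10].

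For the Slater condition we also determine how small a test set can be. Let $C=\mathbb R^n$. If $A$ is a strictly convex body, the closure of a test set must contain the whole boundary. If $A$ is a smooth convex body, its extreme points suffice. If $A$ is semialgebraic, the least dimension of a semialgebraic test set equals the dimension of the set of normalized extreme inequalities. For the cone of positive semidefinite $p\times p$ matrices this is $p-1$, while the ambient dimension is $p(p+1)/2$.

Section 2 contains notation and preliminary facts. Test sets are characterized in Section 3. Section 4 treats their shape and size, the BCQ, and strong Lagrangian duality.

## 2. Notations and preliminary results

We use the standard notation of convex analysis [15]. In particular, $\delta_Q$, $N_Q$ and $\operatorname{ext}Q$ denote the indicator function, the normal cone and the set of extreme points of a convex set $Q$. We write $\mathbb R_+^{(I)}$ for the set of nonnegative families $(\lambda_i)_{i\in I}$ with finite support, and $I(x):=\{i\in I:f_i(x)=0\}$.

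The following facts are standard; see [15, Theorems 16.4, 21.1 and 32.1]. Part (b) is proved by separation in $\mathbb R^2$ and holds in any real vector space.

**Lemma 2.1.**

(a) *Let $h_0,\dots,h_r$ be proper convex functions on a finite dimensional affine space, and suppose that the relative interiors of their domains have a common point. If $\ell$ is affine and $\ell\le\sum_jh_j$, then $\ell=\sum_j\ell_j$ for some affine functions $\ell_j\le h_j$.*

(b) *Let $f,g$ be finite convex functions on a convex set $Q$. If the set $\{x\in Q:g(x)<0\}$ is nonempty and $f\ge0$ on it, then $f+\lambda g\ge0$ on $Q$ for some $\lambda\ge0$.*

(c) *A finite convex function that is nonpositive on a convex set $Q$ and vanishes at a point of $\operatorname{ri}Q$ vanishes on $Q$.*

The system $\{C;f_i:i\in I\}$ is *FM* if the cone $\operatorname{epi}\delta_C^*+\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}f_i^*$ is closed. Equivalently, this cone equals $\operatorname{epi}\delta_A^*$; see [14, (3.12)]. Identify $(u,\alpha)$ with the affine function $\langle u,\cdot\rangle-\alpha$. By Lemma 2.1(a), the system is FM if and only if, for every affine function $m$,

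$$m\le0\text{ on }A\quad\Longrightarrow\quad m\le\sum_{i\in I}\lambda_if_i\ \text{ on }C\ \text{ for some }\lambda\in\mathbb R_+^{(I)}. \tag{2.1}$$

**Definition 2.2** (cf. [14]). *The system is said to satisfy*

(a) *the Slater condition on $Q$ if $F(x_0)<0$ for some $x_0\in Q$;*

(b) *the $C$-quasi Slater condition on $Q$ if there is $x_0\in Q$ such that $\sup_{i\notin I(x_0)}f_i(x_0)<0$, each $f_i$ with $i\in I(x_0)$ is affine, and the cone $\operatorname{cone}\{\nabla f_i:i\in I(x_0)\}+(\operatorname{span}(C-x_0))^\perp$ is closed;*

(c) *the weak Slater condition on $Q$ if* (b) *holds with $I(x_0)$ finite, in which case the cone is automatically closed;*

(d) **USC** *on $D$ if $I$ is a compact topological space and $i\mapsto f_i(x)$ is upper semicontinuous for each $x\in D$.*

In [14] the space $I$ is also metric. Our positive results do not need this, and our counterexamples have metric index sets. Hence all statements below hold under either convention.

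We shall use the following result, which involves no topology on $I$.

**Proposition 2.3** ([14, Proposition 3.9]). *Suppose that all the $f_i$ are affine and vanish at a point $x_0\in\operatorname{ri}C$, and that the cone in Definition 2.2(b) is closed. Then $\{C;f_i:i\in I\}$ is FM.*

The remaining notions depend only on a pair of nonempty closed convex sets $A\subseteq C$. Put $L:=\operatorname{aff}A$, fix $a_0\in\operatorname{ri}A$, and let

$$V:=\{m:L\to\mathbb R\ \text{affine}:\ m\le0\text{ on }A\},\qquad B:=\{m\in V:m(a_0)=-1\}.$$

Lemma 2.1(c) gives $V=\mathbb R_+B$. Passing to linear parts identifies $B$ with the polar of $A-a_0$ in $L-a_0$, and the constant function $-1$ with the origin. Thus $B$ is compact and convex, and $A=\{x\in L:m(x)\le0\text{ for all }m\in B\}$. Every member of $V$ is a nonnegative combination of members of $\operatorname{ext}B$. Moreover,

$$\ell\in\operatorname{ext}B,\quad \ell=\sum_j\ell_j,\quad \ell_j\in V\quad\Longrightarrow\quad \ell_j=t_j\ell,\ \text{ where } t_j=-\ell_j(a_0)\ge0. \tag{2.2}$$

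The set of *essential inequalities* and the *boundary of $A$ in $C\cap L$* are defined by

$$E:=\{\ell\in\operatorname{ext}B:\ \ell(y)>0\text{ for some }y\in C\cap L\},\qquad \Gamma:=A\cap\operatorname{cl}\big((C\cap L)\setminus A\big).$$

A different choice of $a_0$ only rescales the members of $E$. The set $\Gamma$ lies in the relative boundary of $A$. If $A$ is the solution set of (1.1), then the continuity of $F$ gives

$$\Gamma\subseteq\{x\in C:F(x)=0\}. \tag{2.3}$$

Sets such as $\{\ell>0\}$ are always taken in $L$. A convex function $g:L\to\mathbb R$ is called *admissible* if $g\le0$ on $A$ and $g(a_0)<0$. For example, if $Q$ is convex and $A\subseteq Q\subseteq L$, then

$$\gamma_Q(x):=\inf\{r>0:x\in a_0+r(Q-a_0)\}-1$$

is admissible and is nonpositive on $Q$. We say that a function $g$ *enforces* $\ell$ if $g\ge t\ell$ on $L$ for some $t>0$.

**Lemma 2.4.** *Let $\ell\in E$.*

(a) *We have $\sup_A\ell=0$.*

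(b) *If $m\in B$ is nonnegative on $\{\ell>0\}$, then $m=\ell$. In particular, no other member of $B$ enforces $\ell$.*

(c) *Let $g_1,\dots,g_r:L\to\mathbb R$ be convex and nonpositive on $A$, and suppose that $\ell\le\sum_jg_j$ on $C\cap L$. Then at least one $g_j$ enforces $\ell$, and every admissible $g_j$ does so.*

*Proof.* (a) Let $\beta:=\sup_A\ell\le0$. Both $\ell-\beta$ and the constant $\beta$ belong to $V$. Since $\ell$ is not constant, (2.2) gives $\beta=0$.

(b) An affine function that is nonnegative on $\{\ell>0\}$ has the form $m=c\ell+\beta$ with $c,\beta\ge0$. By (a), $\beta=\sup_Am\le0$. Evaluation at $a_0$ now gives $c=1$.

(c) By Lemma 2.1(a), $\ell=\ell_0+\dots+\ell_r$, where $\ell_0\le0$ on $C\cap L$ and $\ell_j\le g_j$ on $L$ for $j\ge1$. All these affine functions lie in $V$. So (2.2) gives $\ell_j=t_j\ell$, with $\sum_jt_j=1$. Since $\ell$ is positive somewhere on $C\cap L$, we have $t_0=0$. Hence $t_j>0$ for some $j\ge1$. If $g_j$ is admissible, then $t_j\ge-g_j(a_0)>0$. □

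## 3. Test sets for the Slater and quasi Slater conditions

**Definition 3.1.** *Let $A\subseteq C$ be nonempty closed convex sets, and let $D\subseteq L$.*

(a) *Suppose that $\operatorname{aff}A=\operatorname{aff}C$. We call $D$ a Slater test set if every system* (1.1) *with solution set $A$ that satisfies the Slater condition on $C$ and* **USC** *on $D$ is FM.*

(b) *Suppose that $A\cap\operatorname{ri}C\ne\emptyset$. Quasi Slater test sets and weak Slater test sets are defined in the same way, using respectively the $C$-quasi Slater condition and the weak Slater condition on $\operatorname{ri}C$.*

(c) *We say that $D$ detects $\ell\in E$ if, for every compact set $Y\subseteq\{\ell>0\}$ and every $\varepsilon>0$, there exist $z\in D$ and $\tau>0$ such that*

$$Y\ \subseteq\ z+\tau(z-A)\ \subseteq\ \{\ell\ge-\varepsilon\}. \tag{3.1}$$

The assumptions on $(C,A)$ in (a) and (b) follow from the corresponding Slater type conditions. For (a), note that $A$ contains a neighborhood in $C$ of any Slater point.

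The middle set in (3.1) is obtained by reflecting $A$ through $z$ and dilating it about $z$. Detection thus means that such copies of $A$ approximate the half-space on which $\ell$ is violated. By Lemma 2.4(a), the second inclusion in (3.1) is equivalent to

$$(1+\tau)\ell(z)\ge-\varepsilon. \tag{3.2}$$

The next proposition shows that detection is equivalent to a comparison principle. Step 1 of its proof is a form of the classical directedness property of extreme positive functionals; compare Bonsall [1] and Hayes [10].

**Proposition 3.2.** *Let $\ell\in E$ and $D\subseteq L$. The following statements are equivalent:*

(i) *$D$ detects $\ell$;*

(ii) *every admissible function $g$ with $g\ge\ell$ on $D$ enforces $\ell$.*

*In particular, $D$ detects $\ell$ if and only if $\operatorname{cl}D$ does.*

*Proof.* (i)⇒(ii). Let $g$ be admissible with $g\ge\ell$ on $D$. Let $\ell(y)>0$ and $\varepsilon>0$, and choose $z,\tau$ satisfying (3.1) for $Y=\{y\}$. Then $(1+\tau)z=y+\tau a$ for some $a\in A$. By (3.2) and convexity,

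$$-\varepsilon\le(1+\tau)\ell(z)\le(1+\tau)g(z)\le g(y)+\tau g(a)\le g(y).$$

Thus $g\ge0$ on $\{\ell>0\}$; that is, $\ell\le0$ on $\{g<0\}$. Lemma 2.1(b) gives $\ell\le\lambda g$ on $L$. Here $\lambda>0$, because $\ell$ takes a positive value.

(ii)⇒(i). Let $Y$ and $\varepsilon$ be given. After enlarging $Y$, we may assume that $Y=\operatorname{conv}\{y_1,\dots,y_r\}$, where $r\ge1$ and each $\ell(y_j)>0$. Define

$$Q:=\{q\in L:\ \text{there is } s\in[0,1)\text{ such that } q\in sy+(1-s)A\text{ for all }y\in Y\}.$$

This set is convex and contains $A$.

*Step 1: $\ell$ is positive somewhere on $Q$.* Identify $L$ with $\mathbb R^d$ and write $\hat x:=(x,1)$. Extend each affine function $m$ on $L$ to the linear function $\hat m$ on $\mathbb R^{d+1}$ with $\hat m(\hat x)=m(x)$. The convex cone $\hat A:=\{t\hat a:t>0,\ a\in A\}$ has $\hat a_0$ in its interior. Hence, for large $t$, the point $t\hat a_0$ is interior to all the sets $\hat y_j+\hat A$.

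Suppose that $\hat\ell\le0$ on the intersection of these sets. Apply Lemma 2.1(a) to their indicator functions. We obtain $\hat\ell=\sum_j\hat\ell_j$ and numbers $\beta_j$ with sum zero such that

$$\ell_j(y_j)+t\ell_j(a)\le\beta_j\quad\text{for all }t>0,\ a\in A.$$

Thus $\ell_j\in V$ and $\ell_j(y_j)\le\beta_j$. By (2.2), $\ell_j=t_j\ell$, where $t_j\ge0$ and $\sum_jt_j=1$. This gives $0<\sum_jt_j\ell(y_j)\le\sum_j\beta_j=0$, a contradiction.

The intersection therefore contains a point $\mu\hat q_0$ with $\ell(q_0)>0$, and necessarily $\mu>1$. Then $q_0\in\mu^{-1}y+(1-\mu^{-1})A$ for $y=y_1,\dots,y_r$, and so for all $y\in Y$. Hence $q_0\in Q$.

*Step 2: choice of $z$.* Moving $q_0$ slightly towards $a_0$, we may assume that $\gamma_Q(q_0)<0<\ell(q_0)$. Choose $M>0$ with $\ell(q_0)+M\gamma_Q(q_0)<0$. Set

$$\eta:=\min\Big\{\frac14,\frac{\varepsilon}{4\ell(y_1)}\Big\},\qquad g:=\max\{\eta\gamma_Q,\ \ell+M\gamma_Q\}.$$

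The function $g$ is admissible. It does not enforce $\ell$, since $g(q_0)<0<\ell(q_0)$. By (ii), there is $z\in D$ with $g(z)<\ell(z)$. This means that

$$\gamma_Q(z)<0\quad\text{and}\quad \eta\gamma_Q(z)<\ell(z). \tag{3.3}$$

*Step 3: choice of $\tau$.* Let $\sigma:=-\gamma_Q(z)/2\in(0,1/2]$. Since $\gamma_Q(z)+1<1-\sigma$, we can write $z=\sigma a_0+(1-\sigma)q$ with $q\in Q$. Hence there is $s\in[0,1-\sigma)$ such that

$$z\in sy+\sigma a_0+(1-\sigma-s)A\subseteq sy+(1-s)A\quad\text{for all }y\in Y. \tag{3.4}$$

By (3.3) and (3.4),

$$-2\eta\sigma<\ell(z)\le s\ell(y_1)-\sigma.$$

Consequently $s\ell(y_1)\ge\sigma/2>0$, and

$$\ell(z)/s\ge-2\eta\sigma/s\ge-4\eta\ell(y_1)\ge-\varepsilon.$$

Take $\tau:=1/s-1>0$. The last inequality is (3.2), and (3.4) gives the first inclusion in (3.1).

The final assertion follows from (ii), since admissible functions are continuous. □

**Proposition 3.3.** *The set $\Gamma$ detects every $\ell\in E$.*

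*Proof.* We verify Proposition 3.2(ii). Let $g$ be admissible with $g\ge\ell$ on $\Gamma$, and put $h:=g+\gamma_A$.

Take $y\in C\cap L$ with $\ell(y)>0$, so that $y\notin A$. Let $z$ be the last point of the segment $[a_0,y]$ that belongs to $A$. Then $z$ lies strictly between $a_0$ and $y$. Also $z\in\Gamma$ and $\gamma_A(z)=0$. Therefore

$$(h-\ell)(a_0)=g(a_0)<0\le(h-\ell)(z).$$

As $h-\ell$ is convex, it follows that $h(y)>\ell(y)>0$.

We have shown that $\ell\le0$ on $\{x\in C\cap L:h(x)<0\}$, a set that contains $a_0$. By Lemma 2.1(b), $\ell\le\lambda g+\lambda\gamma_A$ on $C\cap L$ for some $\lambda\ge0$. Since $\ell\in E$, we have $\lambda>0$. Thus $\lambda g$ is admissible, and it enforces $\ell$ by Lemma 2.4(c). □

A first consequence needs no topology on $I$. Among Slater systems with a given solution set, the FM qualification is decided by the values of the constraints on $\Gamma$.

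**Theorem 3.4.** *Suppose that the system satisfies the Slater condition on $C$. Let $D\subseteq L$ detect every member of $E$; for instance, let $D=\Gamma$. Then the system is FM if and only if, for each $\ell\in E$, there exist $i\in I$ and $t>0$ such that $f_i\ge t\ell$ on $D$.*

*Proof.* Here $L=\operatorname{aff}C$, and every $f_i|_L$ is admissible by Lemma 2.1(c). Necessity follows from (2.1) and Lemma 2.4(c).

Conversely, Proposition 3.2, applied to $f_i/t$, shows that each $\ell\in E$ is enforced by some $f_i$. The other members of $\operatorname{ext}B$ are nonpositive on $C$. Thus the conclusion of (2.1) holds for every member of $\operatorname{ext}B$. Taking nonnegative combinations gives (2.1) in general. □

The **USC** assumption enters through the next lemma, which uses Milman's converse of the Krein–Milman theorem.

**Lemma 3.5.** *Suppose that the system satisfies* **USC** *on $D\subseteq L$. Let $P\subseteq C$ be closed and convex, let $J\subseteq I$, and put $F_J:=\sup_{i\in J}f_i$. Assume that $A=\{x\in P:F_J(x)\le0\}$ and that $F_J(x_0)<0$ for some $x_0\in P$. Then $P\subseteq L$. Moreover, if $\ell\in\operatorname{ext}B$ is positive somewhere on $P$, there exist $i\in I$ and $t>0$ such that $f_i\ge t\ell$ on $D$.*

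*Proof.* If $J=\emptyset$, then $A=P$ and there is nothing to prove. Otherwise $F_J$ is continuous, so $A$ contains a neighborhood of $x_0$ in $P$. Hence $\operatorname{aff}P=L$. Also, $F_J(a_0)<0$ by Lemma 2.1(c).

Let $B_0$ consist of those $m\in B$ that are nonpositive on $P$ or are enforced by some $f_i$ with $i\in J$. Then $-1\in B_0$. Each $x\in L\setminus A$ satisfies $m(x)>0$ for some $m\in B_0$. Indeed, if $x\notin P$, separate $x$ from $P$. If $f_i(x)>0$ with $i\in J$, normalize an affine minorant of $f_i$ that is exact at $x$.

The bipolar theorem now gives $B=\operatorname{cl}\operatorname{conv}B_0=\operatorname{conv}\operatorname{cl}B_0$. Hence the extreme point $\ell$ is the limit of a sequence $\{m_k\}\subseteq B_0$.

Choose $y\in P$ with $\ell(y)>0$. For large $k$ we have $m_k(y)>0$. So there are $i_k\in J$ and $t_k>0$ with $t_km_k\le f_{i_k}$ on $L$. Evaluation at $a_0$ and at $y$ yields

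$$0<-F_J(a_0)\le t_k\le F(y)/m_k(y).$$

Pass to a subsequence with $t_k\to t\in(0,\infty)$, and let $i$ be a cluster point of $\{i_k\}$. For each $z\in D$, upper semicontinuity gives $f_i(z)\ge\liminf_kf_{i_k}(z)\ge t\ell(z)$. □

We can now prove the first main theorem.

**Theorem 3.6.** *Let $A\subseteq C$ be nonempty closed convex sets with the same affine hull $L$. A set $D\subseteq L$ is a Slater test set if and only if it detects every $\ell\in E$.*

*Proof.* Sufficiency follows from Theorem 3.4 and Lemma 3.5, with $P=C$ and $J=I$.

Suppose that $D$ does not detect some $\ell\in E$. By Proposition 3.2, there is an admissible $g$ with $g\ge\ell$ on $D$ that does not enforce $\ell$. Let $\pi$ be the orthogonal projection onto $L$. Take the compact metric space $I:=B$, and define

$$f_m:=m\circ\pi\quad(m\in B\setminus\{\ell\}),\qquad f_\ell:=g\circ\pi. \tag{3.5}$$

The sup-function is finite, and $F(a_0)=\max\{-1,g(a_0)\}<0$. The convex set $B$ has more than one point, so $B\setminus\{\ell\}$ is dense in $B$. Since also $g\le0$ on $A$, the solution set is $A$.

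For $z\in D$, the function $m\mapsto f_m(z)$ is obtained from the continuous function $m\mapsto m(z)$ by replacing one value with a value at least as large. It is therefore upper semicontinuous.

If this system were FM, then (2.1) and Lemma 2.4(c) would show that some $f_m$ enforces $\ell$. For $m\ne\ell$ this contradicts Lemma 2.4(b), and for $m=\ell$ it contradicts the choice of $g$. Thus $D$ is not a Slater test set. □

Propositions 3.2 and 3.3, together with (2.3), give the following improvement of [14, Theorem 3.6].

**Corollary 3.7.** *Suppose that the system satisfies the Slater condition on $C$ and* **USC** *on a dense subset of $\Gamma$. Then it is FM. In particular, the Slater condition on $C$ and* **USC** *on $\{x\in C:F(x)=0\}$ imply the FM qualification.*

Under the quasi Slater condition, inactive indices may accumulate at an index whose constraint vanishes identically on $A$. The second main theorem identifies the additional requirement that this creates.

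**Theorem 3.8.** *Let $A\subseteq C$ be closed convex sets with $A\cap\operatorname{ri}C\ne\emptyset$, and let $D\subseteq L=\operatorname{aff}A$. The following statements are equivalent:*

(i) *$D$ is a quasi Slater test set;*

(ii) *$D$ is a weak Slater test set;*

(iii) *every $\ell\in E$ is detected by $D$ and is positive at some point of $D$.*

*Proof.* The implication (i)⇒(ii) holds because a weak Slater point is a $C$-quasi Slater point.

(ii)⇒(iii). Suppose that (iii) fails for some $\ell\in E$. If $D$ does not detect $\ell$, choose $g$ as in the proof of Theorem 3.6. Otherwise $\ell\le0$ on $D$, and we take $g:=0$. In both cases $g\ge\ell$ on $D$, and $g$ does not enforce $\ell$.

Add to (3.5) finitely many affine inequalities that describe $L$ and vanish on $L$, giving them isolated indices. The resulting system has solution set $A$ and satisfies **USC** on $D$.

We have $a_0\in\operatorname{ri}A\subseteq\operatorname{ri}C$ by [15, Corollary 6.5.2]. The constraints active at $a_0$ are the added ones, together with $f_\ell$ if $g=0$. The others are uniformly negative at $a_0$. Hence $a_0$ is a weak Slater point. No constraint enforces $\ell$, so the system is not FM, by (2.1) and Lemma 2.4(c). Thus (ii) fails.

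(iii)⇒(i). Consider a system with solution set $A$ that satisfies **USC** on $D$ and has a $C$-quasi Slater point $x_0\in\operatorname{ri}C$. Put

$$P:=\{x\in C:f_i(x)\le0\text{ for all }i\in I(x_0)\},\qquad J:=I\setminus I(x_0).$$

Lemma 3.5 applies, and in particular $P\subseteq C\cap L$.

Let $\ell\in\operatorname{ext}B$ be positive somewhere on $P$. Then $\ell\in E$, and $f_i\ge t\ell$ on $D$ for some $i\in I$ and $t>0$. We claim that $f_i(a_0)<0$. Otherwise $f_i$ vanishes on $A$, so $i\in I(x_0)$ and $f_i$ is affine. Then $f_i$ vanishes on $L$, which gives $\ell\le0$ on $D$, contrary to (iii). Thus $f_i|_L$ is admissible, and it enforces $\ell$ by Proposition 3.2.

Now let $m$ be affine on $\mathbb R^n$ and nonpositive on $A$. Express $m|_L$ as a nonnegative combination of members of $\operatorname{ext}B$. The preceding paragraph gives $m\le\sum_i\lambda_if_i$ on $P$ for some $\lambda\in\mathbb R_+^{(I)}$. By Lemma 2.1(a), $m=m_0+m_1$, where $m_0,m_1$ are affine, $m_0\le0$ on $P$, and $m_1\le\sum_i\lambda_if_i$ on $\mathbb R^n$.

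By Proposition 2.3, applied to the subsystem indexed by $I(x_0)$, there is $\mu\in\mathbb R_+^{(I)}$ with $m_0\le\sum_i\mu_if_i$ on $C$. (If $I(x_0)$ is empty, take $\mu=0$.) Hence $m\le\sum_i(\lambda_i+\mu_i)f_i$ on $C$, and (2.1) holds. □

The next corollary improves [14, Theorem 3.10].

**Corollary 3.9.** *Suppose that the system satisfies the $C$-quasi Slater condition on $\operatorname{ri}C$, and let $d:=\dim A$. Let $\Lambda$ be one of the following sets:*

(a) *the union of $d$ lines in $L$ with linearly independent directions;*

(b) *when $A$ is bounded, the $d+1$ vertices of a simplex in $L$ that contains $A$ in its relative interior.*

*If the system satisfies* **USC** *on $\Gamma\cup\Lambda$, then it is FM.*

*Proof.* Each $\ell\in E$ is nonconstant and has supremum zero on $A$. In either case it is therefore positive somewhere on $\Lambda$. Apply Proposition 3.3 and Theorem 3.8. □

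We close the section with three examples. The first shows that Corollary 3.7 cannot be obtained from the earlier theorem by selecting, rescaling or reindexing constraints.

**Example 3.1.** Let $C=\mathbb R^3$. Let $I$ be the circle $\mathbb R/2\pi\mathbb Z$ together with an isolated point $*$, and define

$$f_\theta(x):=x_1\cos\theta+x_2\sin\theta-1\ \ (\theta\ne0),\qquad f_0(x):=\tfrac12(x_1+x_3-1),\qquad f_*(x):=x_1-x_3-1.$$

Then $A=\{x:x_1^2+x_2^2\le1,\ x_1+|x_3|\le1\}$, and the origin is a Slater point. Since $\lim_{\theta\to0}f_\theta=f_0+\frac12f_*$, the system satisfies **USC** on $A$. By Corollary 3.7, it is FM.

At $\bar x:=(1,0,0)$ the active indices are $0$ and $*$, and

$$(1,0,0)\in\partial F(\bar x)\setminus\operatorname{conv}\{\nabla f_0,\nabla f_*\}.$$

Thus the classical formula for $\partial F$ fails.

Consider any system made of positive multiples of these constraints that has solution set $A$, a finite sup-function and a Slater point. It cannot satisfy **USC** on a neighborhood of $\bar x$, whatever its index space. Indeed, to describe $A$ it must contain constraints $w_kf_{\theta_k}$ with $0\ne\theta_k\to0$. The other two assumptions keep $w_k$ away from $\infty$ and $0$. So **USC** would give a constraint that majorizes $w(x_1-1)$ near $\bar x$, for some $w>0$. That constraint would vanish at $\bar x$ and have gradient $(w,0,0)$, and there is none.

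Finally, replace $f_\theta$ by $f_\theta+c(\theta)\gamma_A$, where $c$ takes each of the values $0$ and $1$ on a dense set and takes no other values. The solution set and the values on $\Gamma$ are unchanged, so Corollary 3.7 still applies. Now **USC** fails at *every* point outside $\Gamma$.

**Example 3.2.** Let $C=\mathbb R$, and let $I=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers.

(a) Let $f_k(x):=x-1-1/k$ and $f_\infty:=0$. Then $A=(-\infty,1]$, the origin is a weak Slater point, and **USC** holds on $A$. Yet (2.1) fails for $m(x)=x-1$. Hence $\Lambda$ cannot be omitted from Corollary 3.9.

(b) Let $f_k(x):=k^2x-k$ and $f_\infty:=-1$. Then $A=(-\infty,0]$, $F(0)=-1$, and **USC** holds on $A$. Yet (2.1) fails for $m(x)=x$. Here $F(x)=+\infty$ for $x>0$, so the standing finiteness assumption cannot be omitted from Corollary 3.7.

**Example 3.3.** Detection requires more than contact with each essential hyperplane. Let $C=\mathbb R^3$, $a_0=(0,\frac12,\frac12)$ and

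$$A:=\{x:x_1^2+x_2^2\le1,\ x_2\ge0,\ 0\le x_3\le1\}.$$

Let $D$ consist of the arc $\{(\cos\theta,\sin\theta,\theta^3/100):0\le\theta\le\pi\}$ and the points $(0,0,\frac12)$, $(0,\frac12,0)$, $(0,\frac12,1)$. This compact subset of $\Gamma$ contains a zero of every essential inequality.

The function $\ell(x):=x_1-1$ is essential, because the valid inequalities that vanish at $(1,0,\frac12)$ form a face of $V$ generated by $\ell$ and $-x_2$. The admissible function $g(x):=-x_3$ satisfies $g\ge\ell$ on $D$, since $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$. But $g$ does not enforce $\ell$. Hence $D$ is not a Slater test set.

## 4. Applications

### 4.1. Shape and size of Slater test sets

In this subsection $\operatorname{aff}A=\operatorname{aff}C=L$.

**Lemma 4.1.** *Let $\ell\in E$ and $D\subseteq L$.*

(a) *If $z\in A$ and $\ell$ is the only member of $B$ that vanishes at $z$, then $\{z\}$ detects $\ell$. Such a point $z$ exists whenever $\ell$ is an exposed point of $B$.*

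(b) *If $A$ is bounded and $D$ detects $\ell$, then $\operatorname{cl}D$ meets $A\cap\{\ell=0\}$.*

(c) *For each $z\in L$, let $\nu(z)$ be a maximizer of $m\mapsto m(z)$ over $B$. If $D$ detects $\ell$, then $\ell\in\operatorname{cl}\nu(D)$.*

*Proof.* (a) Let $g$ be admissible with $g(z)\ge\ell(z)=0$, so that $g(z)=0$. An affine minorant of $g$ that is exact at $z$ belongs to $V$, vanishes at $z$, and is negative at $a_0$. It is therefore a positive multiple of $\ell$, and Proposition 3.2 applies.

If $\ell$ is exposed, there is $v\in L-a_0$ such that $\ell$ is the unique maximizer of $m\mapsto m(a_0+v)+1$ over $B$. The maximum is positive because $-1\in B\setminus\{\ell\}$. Scale $v$ so that the maximum equals $1$, and take $z:=a_0+v$.

(b) Choose $x\in A$ with $\ell(x)=0$, and points $y_k\to x$ with $\ell(y_k)>0$. Apply (3.1) with $Y=\{y_k\}$ and $\varepsilon=1/k$. This gives $z_k\in D\cap\operatorname{conv}(A\cup\{y_k\})$ with $\ell(z_k)\ge-1/k$. The sequence $\{z_k\}$ is bounded, and its cluster points lie in $A\cap\{\ell=0\}$.

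(c) For $\varepsilon>0$, define the compact set

$$Y(\ell,\varepsilon):=\{y\in L:\ell(y)\ge\varepsilon,\ \|y\|\le1/\varepsilon\}. \tag{4.1}$$

Choose $z_k,\tau_k$ satisfying (3.1) for $Y(\ell,1/k)$ and $\varepsilon=1/k$. Put $m_k:=\nu(z_k)$. Since $m_k\le0$ on $A$, every $y\in Y(\ell,1/k)$ satisfies

$$m_k(y)\ge(1+\tau_k)m_k(z_k)\ge(1+\tau_k)\ell(z_k)\ge-1/k.$$

Hence each cluster point of $\{m_k\}$ in the compact set $B$ is nonnegative on $\{\ell>0\}$. By Lemma 2.4(b), it equals $\ell$. □

Recall that a convex body is *smooth* if it has a unique supporting hyperplane at each boundary point.

**Theorem 4.2.** *Let $C=\mathbb R^n$, let $A$ be compact and convex with nonempty interior, and let $D\subseteq\mathbb R^n$.*

(a) *If $A$ is strictly convex, then $D$ is a Slater test set if and only if $\operatorname{bd}A\subseteq\operatorname{cl}D$.*

(b) *If $A$ is smooth, then $D$ is a Slater test set if and only if $\operatorname{ext}A\subseteq\operatorname{cl}D$.*

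(c) *If $A$ is a polytope and $D$ is finite, then $D$ is a Slater test set if and only if it meets the relative interior of every facet.*

*Proof.* We use Theorem 3.6 and the invariance of detection under closure.

(a) Sufficiency follows from Proposition 3.3. Conversely, let $x\in\operatorname{bd}A$. The maximum of $m\mapsto m(x)$ over $B$ is zero and is attained at some $\ell\in E$. Strict convexity gives $A\cap\{\ell=0\}=\{x\}$. So $x\in\operatorname{cl}D$ by Lemma 4.1(b).

(b) Each $\ell\in E$ vanishes at an extreme point of $A$, and that point detects $\ell$ by Lemma 4.1(a). Conversely, let $x$ be an exposed point of $A$. The unique $\ell\in B$ that vanishes at $x$ belongs to $E$, and $A\cap\{\ell=0\}=\{x\}$. Hence $x\in\operatorname{cl}D$ by Lemma 4.1(b). By Straszewicz's theorem [15, Theorem 18.6], the exposed points are dense in $\operatorname{ext}A$.

(c) Here $E$ consists of the facet inequalities, and sufficiency follows from Lemma 4.1(a). Conversely, suppose that the finite set $D$ detects $\ell$. Then a single point $z\in D$ does so. Otherwise, choose a pair $(Y,\varepsilon)$ that fails for each point; the union of these sets and the least of these numbers would fail for $D$.

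By Lemma 4.1(b), $z$ lies in the facet defined by $\ell$. If another facet inequality $m$ vanished at $z$, then $m$ would enforce $\ell$ by Proposition 3.2. This contradicts Lemma 2.4(b). □

Part (a) shows that Corollary 3.7 cannot be improved for general $A$. For particular sets $A$, much smaller test sets may exist.

**Theorem 4.3.** *Let $A\subseteq C$ be nonempty closed convex sets with the same affine hull.*

(a) *A finite Slater test set exists if and only if $E$ is finite. In that case, the least cardinality of such a set is $|E|$.*

(b) *If $A$ and $C$ are semialgebraic, then the least dimension of a semialgebraic Slater test set is $\dim E$.*

*Proof.* If $E=\emptyset$, the empty set is a test set. So assume that $E\ne\emptyset$. Let $E_1$ consist of the members of $E$ that are exposed points of $B$. The set $E$ is relatively open in $\operatorname{ext}B$. Hence Straszewicz's theorem and Lemma 4.1(c) give, respectively,

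$$E\subseteq\operatorname{cl}E_1,\qquad E\subseteq\operatorname{cl}\nu(D)\ \text{ for every Slater test set }D. \tag{4.2}$$

(a) If $D$ is a finite test set, then $|E|\le|D|$ by (4.2). If $E$ is finite, then $E=E_1$, and Lemma 4.1(a) provides a test set with $|E|$ points.

(b) We use the following facts [8, Chapters 2, 4 and 6]. Sets defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic maps and closure do not increase dimension. Finally, $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for every nonempty semialgebraic set $Z$.

In particular, $B$, $E$, $E_1$ and $\Gamma$ are semialgebraic, and $\nu$ can be chosen semialgebraic. By (4.2), every semialgebraic test set $D$ satisfies $\dim D\ge\dim E$.

For the reverse bound, put $E_2:=E\setminus E_1$. Then $\dim E_2<\dim E_1$ by (4.2). Choose a semialgebraic map $z_1:E_1\to A$ such that $\ell$ is the only member of $B$ that vanishes at $z_1(\ell)$.

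By Proposition 3.3, we can also choose a semialgebraic map $z_2:E_2\times(0,1)\to\Gamma$ such that (3.1) holds, for some $\tau>0$, with $z=z_2(\ell,\varepsilon)$ and $Y=Y(\ell,\varepsilon)$. Each compact subset of $\{\ell>0\}$ lies in $Y(\ell,\varepsilon)$ for all small $\varepsilon$. Hence the union of the images of $z_1$ and $z_2$ detects every member of $E$. It is a test set by Theorem 3.6, and its dimension is at most $\max\{\dim E_1,\dim E_2+1\}\le\dim E$. □

**Example 4.1.** Let $C$ be the space of real symmetric $p\times p$ matrices, let $A$ be the positive semidefinite cone, and let $a_0=\mathrm{Id}$. Then $B$ consists of the functions $X\mapsto-\operatorname{tr}(UX)$ with $U\in A$ and $\operatorname{tr}U=1$. The set $E$ corresponds to the matrices $U=vv^T$ with $\|v\|=1$.

The only member of $B$ that vanishes at $\mathrm{Id}-vv^T$ is the one given by $vv^T$. Hence $\{\mathrm{Id}-vv^T:\|v\|=1\}$ is a Slater test set. Its dimension is $p-1$, which is the least possible among semialgebraic test sets.

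### 4.2. The BCQ, strong Lagrangian duality and Farkas lemma

The boundary hypothesis in Corollary 3.7 is inherited by subsets of $C$. This gives a local result, which is valid also in infinite dimensions.

**Theorem 4.4.** *Consider* (1.1) *in a Hausdorff locally convex space $X$, with $F$ finite and continuous. Suppose that the Slater condition holds on $C$, and let $\bar x\in C$ satisfy $F(\bar x)=0$. Suppose that* **USC** *holds on $\{x\in C\cap U:F(x)=0\}$ for some neighborhood $U$ of $\bar x$. Then*

$$N_A(\bar x)=N_C(\bar x)+\mathbb R_+\,\operatorname{cl}^{w^*}\operatorname{conv}\bigcup_{i\in I(\bar x)}\partial f_i(\bar x).$$

*If $X=\mathbb R^n$, the closure can be omitted; that is, the BCQ holds at $\bar x$.*

*Proof.* Each $f_i$ is continuous, since $f_i\le F$. Also, $I(\bar x)\ne\emptyset$ by **USC** at $\bar x$. Let $G$ denote the closed convex hull in the statement. Then $G\subseteq\partial F(\bar x)\subseteq N_A(\bar x)$, which proves the inclusion "$\supseteq$".

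Let $u\in N_A(\bar x)$, and let $x_0\in C$ be a Slater point. Let $T\subseteq C$ be any finite dimensional compact convex set that contains $\bar x$ and $x_0$. For small $\rho>0$, the set $T':=\bar x+\rho(T-\bar x)$ lies in $C\cap U$ and contains a Slater point. Apply Corollary 3.7 in $\operatorname{aff}T$, with $T'$ in place of $C$. It gives $\lambda\in\mathbb R_+^{(I)}$ such that

$$\langle u,\cdot-\bar x\rangle\le\sum_i\lambda_if_i\quad\text{on }T'. \tag{4.3}$$

Evaluation at $\bar x$ shows that $\lambda$ is supported in $I(\bar x)$.

If $X=\mathbb R^n$, take for $T$ the intersection of $C$ with a large closed ball centered at $\bar x$. Then $N_{T'}(\bar x)=N_C(\bar x)$. So (4.3) and the subdifferential sum rule give $u\in N_C(\bar x)+\sum_i\lambda_i\partial f_i(\bar x)$.

In the general case, define

$$g(y):=\sup_{i\in I(\bar x)}f_i'(\bar x;y-\bar x)=\sup_{v\in G}\langle v,y-\bar x\rangle.$$

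This function is convex and satisfies $g\le F$. Hence it is continuous and $g(x_0)<0$. Moreover, $g(\bar x)=0$ and $\partial g(\bar x)=G$.

Let $y\in C$ satisfy $g(y)<0$. Use (4.3) with $T=\operatorname{conv}\{\bar x,x_0,y\}$, and take directional derivatives at $\bar x$. This yields

$$\langle u,y-\bar x\rangle\le\sum_i\lambda_if_i'(\bar x;y-\bar x)\le0.$$

By Lemma 2.1(b), $\langle u,\cdot-\bar x\rangle\le\mu g$ on $C$ for some $\mu\ge0$. The subdifferential sum rule now gives $u\in N_C(\bar x)+\mu G$. □

Returning to $\mathbb R^n$, we obtain the following improvement of [14, Theorem 4.6].

**Theorem 4.5.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and convex. Suppose that the system satisfies the Slater condition on $C\cap\operatorname{dom}f$ and* **USC** *on a Slater test set, for instance on $\Gamma$. Then*

$$\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb R_+^{(I)}}\ \inf_{x\in C}\Big(f(x)+\sum_{i\in I}\lambda_if_i(x)\Big).$$

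*Consequently, for each $\alpha\in\mathbb R$, we have $f\ge\alpha$ on $A$ if and only if $f+\sum_i\lambda_if_i\ge\alpha$ on $C$ for some $\lambda\in\mathbb R_+^{(I)}$.*

*Proof.* Let $v:=\inf_Af<+\infty$. By weak duality, we may assume that $v$ is finite. Lemma 2.1(b), applied on $C\cap\operatorname{dom}f$, gives $\mu\ge0$ such that

$$0\le(f-v+\delta_C)+\mu F.$$

By Lemma 2.1(a), there is an affine function $m\le\mu F$ with $f+m\ge v$ on $C$. Since $m\le0$ on $A$ and the system is FM, (2.1) gives $m\le\sum_i\lambda_if_i$ on $C$ for some $\lambda\in\mathbb R_+^{(I)}$. Hence $f+\sum_i\lambda_if_i\ge v$ on $C$. Together with weak duality, this proves both assertions. □
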